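# On the Price of Rank in Self-Attention with LayerNorm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-attention with LayerNorm is known to collapse when its value matrices are orthogonal, and to have equilibria of every rank for certain other value matrices. We ask how far from orthogonal these matrices must be. The *price* of rank $k$ is the least condition number of the value matrices at which some input in an open hemisphere keeps rank $k$ at infinite depth. Let $\beta$ bound the norm of the query–key matrices. Under full attention, we prove that the price is at least
$$1+\frac{k}{e^{\beta k/(k-1)}-1},$$
with equality whenever $k$ divides the number of tokens. The bound allows layer-dependent weights and does not depend on width or context length. It follows from a sharp extension of Hopf's inequality for positive matrices to all singular values of a softmax kernel. Under the causal mask, for $\beta\ge 0.54$, every rank from two to full has the same price, $1/(1-e^{-2\beta})$. The mask therefore decides whether rank grows gradually with the condition number or appears all at once.

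## 1 Introduction

Stacking self-attention layers tends to make token representations linearly dependent. Dong et al. [5] proved this *rank collapse* for pure attention. Wu, Ajorlou, Wang, Jegelka and Jadbabaie [15] added attention masks and layer normalization (LayerNorm) to the analysis, and found two opposite behaviors. With orthogonal value matrices and a strongly connected mask, linearly independent tokens collapse to a point. With a suitable Jordan block as the value matrix and a causal mask, there are equilibria of every rank.

These results sit at the two ends of a scale. LayerNorm ignores the overall size of a value matrix, so the natural measure of its departure from orthogonality is its condition number. An orthogonal matrix has condition number $1$. The $N\times N$ Jordan block in [15], with superdiagonal entries $\omega>1$, has condition number at least $\omega^N$. Neither result says what happens in between, which leads to two questions:

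> *How ill-conditioned must the value matrices be for LayerNorm to keep rank $k$ at every depth?*

> *How does the answer depend on the attention mask?*

We study both in the discrete-time model of [15], allowing all weights to change from layer to layer.

**Our contributions are as follows.**

- For full attention we find the exact threshold for every rank $k$ and every bound $\beta>0$ on the query–key matrices. Below it, the tokens approach rank at most $k-1$ at an explicit exponential rate. Condition number $\kappa$ thus supports rank about $(e^\beta-1)\kappa$ and no more, however wide the model and however long the context.
- We prove the matrix inequality behind this threshold. It bounds the singular values of a softmax kernel uniformly over all row and column scalings. The regular simplex is extremal for every $k$ and $\beta$.
- For the causal mask and causal windows of even length, we show that a single explicit threshold separates complete collapse from full rank once $\beta\ge0.54$. Even with the uniform causal attention used in [15], condition number $70$ suffices for full rank at every length.

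## 2 Related work

**Rank collapse and LayerNorm.** The closest work is [15], from which we take the model and its expansion as a product of nonnegative matrices. In continuous time with identity values, consensus is proved in [7] for full attention from a hemisphere, and in [9] for causal attention from almost every input. Cirrincione [4] studies the algebraic rank across one normalization step, which is different from the decay of singular values with depth.

**Non-orthogonal value matrices.** Altafini [1] and Li and Altafini [10] classify equilibria and study their stability for a fixed symmetric value matrix. Yi [16] constructs stable causal clusters away from its eigenvectors. Súkeník et al. [14] show that value matrices adapted to the input can counteract uniform causal attention. These works concern continuous-time or residual models. We know of no earlier result that determines the sustainable rank from the condition number of the value matrices.

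**Positive matrices.** The case $k=2$ of our matrix inequality follows from the classical theory of Birkhoff [3] and Hopf [8]. We have not found the cases $k\ge3$ in the literature. The proof borrows two ideas. An extremal diagonal scaling equalizes the lengths of a family of vectors, as in the work of Barthe [2] and Forster [6]. The norm of a matrix is log-convex under diagonal scaling; see Sezginer and Overton [13]. We also use the standard rescaling of a nonnegative matrix product into a Markov chain [12].

## 3 Problem Setup

**Notation.** Tokens are unit row vectors $x_1,\dots,x_N\in\mathbb R^d$, stacked in $X\in\mathbb R^{N\times d}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. The condition number is $\operatorname{cond}(W)=\|W\|\,\|W^{-1}\|$. As in [15], the distance to consensus and the stable rank are
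$$\mu(X)=\|X-\mathbf 1\mathbf 1^\top X/N\|_F,\qquad \operatorname{SRank}(X)=\|X\|_F^2/\|X\|^2 .$$

### 3.1 Self-attention dynamics

A mask is a directed graph $\mathcal G$ on the tokens, and $\mathcal N_i$ is the set of tokens to which $i$ attends. Write $B^{(t)}=W_Q^{(t)}W_K^{(t)\top}/\sqrt{d_{QK}}$ for the query–key matrix and $W^{(t)}\in\mathbb R^{d\times d}$ for the value matrix. The attention matrix is
$$A^{(t)}_{ij}=\frac{\exp\big(x_i^{(t)}B^{(t)}x_j^{(t)\top}\big)}{\sum_{l\in\mathcal N_i}\exp\big(x_i^{(t)}B^{(t)}x_l^{(t)\top}\big)}\quad(j\in\mathcal N_i),$$
with $A_{ij}^{(t)}=0$ otherwise. A layer acts by
$$X^{(t+1)}=D^{(t)}A^{(t)}X^{(t)}W^{(t)},\tag{1}$$
where the positive diagonal matrix $D^{(t)}$ rescales each row to unit length. An *equilibrium* is a fixed point of (1) for some constant weights.

### 3.2 The price of rank

We use four assumptions.

- **A1.** Every token attends to itself.
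- **A2.** $\|B^{(t)}\|\le\beta$ for all $t$.
- **A3.** $\operatorname{cond}(W^{(t)})\le\kappa$ for all $t$.
- **A4.** There are a unit vector $z$ and $\gamma>0$ with $\langle x_i^{(0)},z\rangle\ge\gamma$ for all $i$.

A4 says that the input lies in an open hemisphere. It holds if the tokens are linearly independent, and also if their pairwise inner products are nonnegative. These are the two input conditions used in [15]. In particular, A4 holds for almost every input when $N\le d$.

**Definition 1 (Price of rank).** The price $\kappa_k^*(\mathcal G,\beta)$ is the infimum of all $\kappa$ for which some dimension, weights and input satisfying A1–A4 give $\limsup_{t\to\infty}\sigma_k(X^{(t)})>0$.

## 4 Main Results: The Price of Rank under Different Masks

### 4.1 Full Attention

For $k\ge2$ and $\beta>0$, put
$$\kappa_k(\beta)=1+\frac{k}{e^{\beta k/(k-1)}-1}.$$
This increases with $k$, starting from $\kappa_2(\beta)=\coth\beta$.

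**Theorem 1.** *Let $\mathcal G$ be the complete graph, $\beta>0$ and $2\le k\le N$. Under A1–A4, for every $t\geq0$,*
$$\Big(\frac1N\sum_{j\ge k}\sigma_j(X^{(t)})^2\Big)^{1/2}\le\frac{\operatorname{cond}(W^{(0)}\cdots W^{(t-1)})}{\gamma\,\kappa_k(\beta)^t}\le\frac1\gamma\Big(\frac{\kappa}{\kappa_k(\beta)}\Big)^t,\tag{2}$$
*and $\mu(X^{(t)})\le 2\sqrt N\,\gamma^{-1}(\kappa\tanh\beta)^t$.*

*Conversely, if $k$ divides $N$ and $\kappa>\kappa_k(\beta)$, there is an equilibrium of rank $k$ satisfying A1–A4. Hence $\kappa_k^*(\mathcal G,\beta)=\kappa_k(\beta)$ whenever $k$ divides $N$.*

The proof is in Appendix A.

**Rank is linear in the condition number.** Rank $k$ can survive only if
$$k\le(\kappa-1)\big(e^{\beta k/(k-1)}-1\big).$$
Conversely, the proof shows that $k$ orthonormal tokens form an equilibrium as soon as $k\le(\kappa-1)(e^\beta-1)$. Maximized over $N$ and $d$, the sustainable rank and the sustainable stable rank are therefore both $(e^\beta-1)\kappa+O_\beta(1)$.

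**Orthogonal values.** At $\kappa=1$ the consensus bound contracts by $\tanh\beta$ per layer. The corresponding factor in [15, Theorem 2] is at least $\sqrt{1-1/N}$, so it deteriorates with the context length.

**Undirected masks.** Taking $k=N$ gives full-rank equilibria on an undirected mask, whose existence is left open in [15]. The value matrix can be chosen symmetric and positive definite.

**Remark 1.** A4 cannot be dropped. A regular simplex centered at the origin is an equilibrium for $B=\beta I$ and $W=I$. The cheapest equilibria in Theorem 1 are obtained by moving this simplex slightly off the origin.

### 4.2 A Hopf Inequality for Higher Singular Values

The matrices $D^{(t)}$ in (1) depend on the whole trajectory and can be very uneven. We avoid estimating them by proving a bound that holds for every diagonal scaling.

**Theorem 2.** *Let $u_1,\dots,u_m,v_1,\dots,v_n$ be Euclidean vectors of squared length at most $\beta$, where $\beta>0$. Let*
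$$T_{ij}=a_ib_j\exp\langle u_i,v_j\rangle,\qquad a_i,b_j>0 .$$
*Then for $2\le k\le\min(m,n)$,*
$$\Big(\prod_{j=2}^k\frac{\sigma_j(T)}{\sigma_1(T)}\Big)^{1/(k-1)}\le\frac1{\kappa_k(\beta)} .\tag{3}$$
*Equality holds when $m=n=k$, $a_i=b_i=1$, and $u_i=v_i$ are the vertices of a centered regular simplex of radius $\sqrt\beta$.*

The proof is in Appendix B. At a scaling that maximizes the left side of (3), the leading $k$ singular vectors define a probability coupling between rows and columns. We compare Jensen's inequality for this coupling with a trace bound for the Gaussian kernel. The unknown scaling enters both estimates through the same number, which cancels.

### 4.3 Causal Masks

Call a mask *acyclic with a center* if the tokens can be ordered so that token $1$ attends only to itself, and every other token attends to itself and to a nonempty set of earlier tokens. Let $\mathcal G_w$ be the causal window in which $i$ attends to $\max(1,i-w+1),\dots,i$. For $w\ge N$ this is the usual causal mask.

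The threshold for collapse comes from two tokens. For $0\le s<1$ and $b>0$, define
$$\varrho(s,b)=1+\frac{2b}{1-b+\sqrt{(1-b)^2+4b(1-s^2)}},\qquad \kappa_c(\beta)=\inf_{0\le s<1}\varrho(s,e^{-2\beta s}).$$
For example, $\kappa_c(0)=2$.

**Theorem 3.** *Let $N\ge2$ and $\beta\ge0$, and let $w\ge2$ be even.*

1. *If $\mathcal G$ is acyclic with a center and A1–A4 hold with $\kappa<\kappa_c(\beta)$, then $\mu(X^{(t)})\to0$.*
2. *$\kappa_2^*(\mathcal G_w,\beta)=\kappa_c(\beta)$.*
3. *If $\beta>0$ and $\kappa>1/(1-e^{-2\beta})$, then $\mathcal G_w$ has an equilibrium of rank $N$ satisfying A1–A4. For the causal mask, its stable rank can be made arbitrarily close to $N/2$.*
4. *The causal mask has an equilibrium of rank $N$ with $B=0$ and $\operatorname{cond}(W)\le70$.*

The thresholds in parts 1 and 3 coincide unless $\beta$ is small.

**Corollary 1.** *Suppose $\beta(e^{2\beta}-1)\ge1$, which holds for all $\beta\ge0.54$. Then for every even $w\ge2$,*
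$$\kappa_k^*(\mathcal G_w,\beta)=\frac1{1-e^{-2\beta}}\qquad\text{for all }2\le k\le N .$$

Both proofs are in Appendix C.

**Full mask vs. causal mask.** With $N=128$ and $\beta=1$, full rank costs about $74.6$ under full attention and about $1.16$ under the causal mask. At a full-rank equilibrium with $d=N$, the matrix $W^{-1}$ is similar to $DA$, so the spread of the eigenvalues of $DA$ must be paid for. Under full attention $DA$ is positive, and Theorem 2 forces a large spread. Under a causal mask it is triangular, and cancellation among earlier tokens can keep its diagonal entries comparable.

### 4.4 Discussion

**Other masks.** For regular masks, which include two-sided cyclic windows, a cruder argument bounds the stable rank.

**Proposition 1.** *Suppose every token attends to exactly $\Delta$ tokens and is attended to by exactly $\Delta$ tokens. Under A1–A4,*
$$\liminf_{t\to\infty}\operatorname{SRank}(X^{(t)})\le e^{6\beta}\kappa^2N/\Delta .$$
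*For odd $\Delta$ with $3\le\Delta\le N$, the two-sided cyclic window has an equilibrium satisfying A4 with $B=0$, $\operatorname{cond}(W)\le\pi/2$ and stable rank greater than $N/\Delta-1$.*

The proof is in Appendix D.

**Anisotropy.** Wu et al. observed that their full-rank equilibria can be strongly anisotropic, with stable rank close to one. Our results show when low stable rank is unavoidable. Fix $\beta>0$ and a sufficiently large constant $\kappa$. The largest sustainable stable rank is then bounded under full attention, of order $N/\Delta$ for a two-sided cyclic window, and of order $N$ under the causal mask.

**Limitations.** The collapse statements hold for every input satisfying A4, but the matching constructions use particular inputs. We do not claim that these equilibria are attracting, and keeping rank on an open set of inputs may cost more. In Theorem 3, the smallest singular value is not bounded below uniformly in $N$. As in [15], the model has one head and no skip connections or MLPs.

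## 5 Conclusion

The rank that LayerNorm can sustain depends jointly on the conditioning of the values, the size of the scores and the mask. Under full attention its price grows linearly with the rank. Under the causal mask it is bounded independently of the rank, and constant in the rank for $\beta\ge0.54$. The exact price remains open for two-sided windows, for full attention when $k$ does not divide $N$, and for causal ranks above two at small $\beta$.

## References

[1] C. Altafini. Multistability of self-attention dynamics in transformers. arXiv:2511.11553, 2025.

[2] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.

[3] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.

[4] G. Cirrincione. Rank, head-channel non-identifiability, and symmetry breaking: a precise analysis of representational collapse in transformers. arXiv:2604.23681, 2026.

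[5] Y. Dong, J.-B. Cordonnier and A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

[6] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.

[7] B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.* 62, 2025.

[8] E. Hopf. An inequality for positive linear integral operators. *J. Math. Mech.* 12, 1963.

[9] N. Karagodin, Y. Polyanskiy and P. Rigollet. Clustering in causal attention masking. *NeurIPS*, 2024.

[10] C. Li and C. Altafini. Analogies between transformer layers and power method. arXiv:2605.25619, 2026.

[11] M. Lin and G. Sinnamon. The generalized Wielandt inequality in inner product spaces. *Eurasian Math. J.* 3, 2012.

[12] E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, 1981.

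[13] R. S. Sezginer and M. L. Overton. The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. *IEEE Trans. Automat. Control* 35, 1990.

[14] P. Súkeník, C. López Amado, C. H. Lampert and M. Mondelli. Sink vs. diagonal patterns as mechanisms for attention switch and oversmoothing prevention. arXiv:2605.08453, 2026.

[15] X. Wu, A. Ajorlou, Y. Wang, S. Jegelka and A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. *NeurIPS*, 2024. arXiv:2405.18781.

[16] J. Yi. Attention can hold tokens apart: stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.

## A Proof of Theorem 1

### A.1 Auxiliary results

For any mask, write
$$M^{(t)}=D^{(t)}A^{(t)},\quad P^{(t)}=M^{(t-1)}\cdots M^{(0)},\quad \widetilde W^{(t)}=W^{(0)}\cdots W^{(t-1)},\quad h^{(t)}=P^{(t)}\mathbf 1 .$$

**Lemma 1.** *Under A1–A4 the dynamics is well defined, $X^{(t)}=P^{(t)}X^{(0)}\widetilde W^{(t)}$, and*
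$$0<h_i^{(t)}\le\gamma^{-1}\|(\widetilde W^{(t)})^{-1}\| .$$

*Proof.* By induction, each row to be normalized is a nontrivial nonnegative combination of input tokens, multiplied by an invertible matrix. By A4 it is nonzero. Unrolling (1) gives the product formula. Row $i$ of $P^{(t)}X^{(0)}$ equals $x_i^{(t)}(\widetilde W^{(t)})^{-1}$, and its inner product with $z$ is at least $\gamma h_i^{(t)}$. ∎

### A.2 Collapse below the threshold

The case $t=0$ is trivial, so fix $t\ge1$. Define positive vectors backwards by
$$\ell_i^{(t)}=\frac1{Nh_i^{(t)}},\qquad \ell^{(r)}=M^{(r)\top}\ell^{(r+1)}\quad(0\le r<t).$$
The inner product $\langle\ell^{(r)},h^{(r)}\rangle$ does not depend on $r$. Hence $\pi_i^{(r)}=\ell_i^{(r)}h_i^{(r)}$ defines a probability vector for each $r$. Put
$$\Lambda_r=\operatorname{diag}\Big(\sqrt{\ell_i^{(r)}/h_i^{(r)}}\Big),\qquad T_r=\Lambda_{r+1}M^{(r)}\Lambda_r^{-1},\qquad T=T_{t-1}\cdots T_0 .$$
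With square roots taken entrywise,
$$T_r\sqrt{\pi^{(r)}}=\sqrt{\pi^{(r+1)}},\qquad T_r^\top\sqrt{\pi^{(r+1)}}=\sqrt{\pi^{(r)}} .$$
Thus $T_r^\top T_r$ and $T^\top T$ are positive matrices, each with a positive eigenvector of eigenvalue one. By Perron–Frobenius, $\sigma_1(T_r)=\sigma_1(T)=1$.

Each $T_r$ has the form in Theorem 2, with $u_i=x_i^{(r)}B^{(r)}/\sqrt\beta$ and $v_j=\sqrt\beta\,x_j^{(r)}$. The product of the $k$ largest singular values is submultiplicative, since it is the norm of the $k$-th exterior power. Therefore
$$\sigma_k(T)^{k-1}\le\prod_{j=1}^k\sigma_j(T)\le\prod_{r<t}\prod_{j=1}^k\sigma_j(T_r)\le\kappa_k(\beta)^{-(k-1)t}.\tag{4}$$

By Lemma 1,
$$X^{(t)}=\Lambda_t^{-1}\,T\,(\Lambda_0X^{(0)})\,\widetilde W^{(t)}.$$
Here $\Lambda_t^{-1}=\sqrt N\operatorname{diag}(h^{(t)})$. Since $h^{(0)}=\mathbf 1$, we also have $\|\Lambda_0X^{(0)}\|_F^2=\sum_i\pi_i^{(0)}=1$. Replace $T$ by its best approximation of rank $k-1$. This gives a matrix $\widehat X$ of rank at most $k-1$ with
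$$\|X^{(t)}-\widehat X\|_F\le\sqrt N\,\gamma^{-1}\operatorname{cond}(\widetilde W^{(t)})\,\sigma_k(T).\tag{5}$$
Now (2) follows from (4), (5) and the Eckart–Young theorem.

For $k=2$, the approximation of $T$ is $\sqrt{\pi^{(t)}}\sqrt{\pi^{(0)}}^{\top}$. Row $i$ of $\widehat X$ is then $h_i^{(t)}y$, where $y=\pi^{(0)\top}X^{(0)}\widetilde W^{(t)}$ is nonzero by A4. Since $x_i^{(t)}$ is a unit vector and $h_i^{(t)}>0$,
$$\big|x_i^{(t)}-y/|y|\big|\le2\,\big|x_i^{(t)}-h_i^{(t)}y\big| .$$
So $\mu(X^{(t)})\le2\|X^{(t)}-\widehat X\|_F$, which gives the consensus bound.

### A.3 Equilibria above the threshold

Take $d=k$ and $B=\beta I$. For $-1/(k-1)<c<1$, let
$$Y=\big((1-c)I+c\mathbf 1\mathbf 1^\top\big)^{1/2}.$$
Its rows are linearly independent unit vectors with pairwise inner product $c$. Repeat each row $N/k$ times. The resulting input has rank $k$ and satisfies A4.

Attention acts on the $k$ distinct rows through
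$$\bar A=\frac{(e^{\beta(1-c)}-1)I+\mathbf 1\mathbf 1^\top}{e^{\beta(1-c)}-1+k},$$
which commutes with $Y$. With $W=\bar A^{-1}$ we get $\bar AYW=Y$, so the input is an equilibrium. Moreover
$$\operatorname{cond}(W)=1+\frac k{e^{\beta(1-c)}-1},$$
which decreases to $\kappa_k(\beta)$ as $c\downarrow-1/(k-1)$. The choice $c=0$ gives the orthonormal equilibrium of Section 4.1. ∎

## B Proof of Theorem 2

**Step 1: An extremal scaling.** The ratio $\sigma_1(T)\cdots\sigma_k(T)/\sigma_1(T)^k$ is unchanged when $a$ or $b$ is multiplied by a positive scalar. It is continuous on the compact set of pairs of nonnegative unit vectors $(a,b)$, because $T\ne0$ there. It suffices to prove (3) at a maximizer, and we may assume that the maximum is positive.

Delete the zero rows and columns, and rescale so that $\sigma_1(T)=1$. Now $T$ is a positive matrix of rank at least $k$ that maximizes the ratio among its diagonal scalings. Write $\sigma_j=\sigma_j(T)$ and
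$$g=(\sigma_2\cdots\sigma_k)^{1/(k-1)}\in(0,1].$$

Let the columns of $F$ and $G$ be leading $k$ left and right singular vectors. Thus $TG=F\Sigma$ and $F^\top T=\Sigma G^\top$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. By Perron–Frobenius, $\sigma_1$ is simple and the first columns can be taken to be $\sqrt p$ and $\sqrt q$, for positive probability vectors $p,q$. Denote the rows of $F$ and $G$ by $F_i$ and $G_j$.

For real vectors $\xi,\eta$, let $T(\xi,\eta)_{ij}=e^{\xi_i+\eta_j}T_{ij}$, and set
$$L_r(\xi,\eta)=\sum_{j\le r}\log\sigma_j(T(\xi,\eta)),\qquad f(\xi,\eta)=\log\big|\det F^\top T(\xi,\eta)G\big| .$$
Then $f\le L_k$, with equality at the origin. Both $f$ and $L_1$ are differentiable there. We compute
$$\partial_{\xi_i}f(0)=\operatorname{tr}\big(\Sigma^{-1}F_i^\top F_i\Sigma\big)=|F_i|^2,\qquad\partial_{\eta_j}f(0)=|G_j|^2,\qquad\nabla L_1(0)=(p,q).$$
The origin maximizes $L_k-kL_1$, and hence also $f-kL_1$. Therefore
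$$|F_i|^2=kp_i,\qquad|G_j|^2=kq_j.\tag{6}$$

**Step 2: Convexity.** The functions $L_1$ and $L_k$ are convex. Indeed, $e^{L_r}$ is the norm of the $r$-th exterior power of $T(\xi,\eta)$. Along a line in $(\xi,\eta)$, that exterior power has the form $e^{\zeta R_1}Ce^{\zeta R_2}$ with $R_1,R_2$ real and diagonal. This is an entire function of $\zeta$ whose norm depends only on $\operatorname{Re}\zeta$. By Hadamard's three-lines theorem, its log-norm is convex for real $\zeta$.

The gradient of a differentiable minorant at a point of contact is a subgradient of a convex function. Writing $Z=\exp(\langle p,\xi\rangle+\langle q,\eta\rangle)$, we obtain from (6)
$$\sigma_1(T(\xi,\eta))\ge Z,\qquad\prod_{j\le k}\sigma_j(T(\xi,\eta))\ge g^{k-1}Z^k\qquad\text{for all }\xi,\eta.\tag{7}$$

**Step 3: A trace bound.** Center the vectors by setting
$$u_i'=u_i-\sum_lp_lu_l,\qquad v_j'=v_j-\sum_lq_lv_l.$$
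Let $U$ and $V$ have rows $\sqrt{p_i}\,u_i'$ and $\sqrt{q_j}\,v_j'$. Then $\|U\|_F^2\le\beta$ and $\|V\|_F^2\le\beta$.

The quantities $\langle u_i,v_j\rangle$ and $-\frac12|u_i'-v_j'|^2$ differ by a function of $i$ plus a function of $j$. We can therefore fix $\xi,\eta$ so that
$$K_{ij}:=T(\xi,\eta)_{ij}=\sqrt{p_iq_j}\,\exp\big(-\tfrac12|u_i'-v_j'|^2\big).\tag{8}$$
The Gaussian kernel is positive semidefinite with unit diagonal, so its values are inner products of unit vectors. Hence $K$ is a product of two matrices of Frobenius norm one, and $\sum_j\sigma_j(K)\le1$.

Put $\tau=\sigma_1(K)/Z$, which is at least $1$ by (7). By (7) and the AM–GM inequality,
$$\frac1Z\ge\sum_{j\le k}\frac{\sigma_j(K)}Z\ge\tau+(k-1)g\,\tau^{-1/(k-1)}\ge1+(k-1)g.\tag{9}$$
The last step holds because the preceding expression is nondecreasing in $\tau\ge1$ when $g\le1$.

**Step 4: A coupling.** Define
$$\Gamma_{ij}=\frac{kp_iq_j-\sqrt{p_iq_j}\,\langle F_i,G_j\rangle}{k-1}.$$
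By (6) and Cauchy–Schwarz, $\Gamma_{ij}\ge0$. Orthonormality of the columns of $G$ gives $\sum_j\sqrt{q_j}\,G_j=(1,0,\dots,0)$, so $\sum_j\Gamma_{ij}=p_i$. Likewise $\sum_i\Gamma_{ij}=q_j$. Thus $\Gamma$ is a probability coupling of $p$ and $q$.

Because $u'$ and $v'$ are centered,
$$\frac12\sum_{i,j}\Gamma_{ij}|u_i'-v_j'|^2=\frac{\|U\|_F^2+\|V\|_F^2}2+\frac{\langle F^\top U,G^\top V\rangle_F}{k-1}\le\frac{\beta k}{k-1}.\tag{10}$$
Also, by AM–GM,
$$\sum_{i,j}\Gamma_{ij}\frac{T_{ij}}{\sqrt{p_iq_j}}=\frac{k\sqrt p^{\top}T\sqrt q-\operatorname{tr}(F^\top TG)}{k-1}=1-\frac{\sigma_2+\dots+\sigma_k}{k-1}\le1-g.$$
By (8), $T_{ij}/\sqrt{p_iq_j}=\exp\big(-\xi_i-\eta_j-\frac12|u_i'-v_j'|^2\big)$. Jensen's inequality for $\Gamma$, together with (10), now gives
$$1-g\ge Z^{-1}e^{-\beta k/(k-1)}.\tag{11}$$

**Step 5: Conclusion.** Let $E=e^{\beta k/(k-1)}$. Combining (9) and (11) gives $E(1-g)\ge1+(k-1)g$, that is,
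$$g\le\frac{E-1}{E-1+k}=\frac1{\kappa_k(\beta)}.$$
For the centered regular simplex, $T$ is a multiple of $(E-1)I+\mathbf 1\mathbf 1^\top$. That matrix has singular values $E-1+k$ once and $E-1$ with multiplicity $k-1$, so equality holds. ∎

## C Proofs of Theorem 3 and Corollary 1

### C.1 Auxiliary results

We use the generalized Wielandt inequality [11]. For nonzero real vectors $x,y$ and an invertible matrix $W$,
$$\tan\tfrac12\angle(xW,yW)\le\operatorname{cond}(W)\,\tan\tfrac12\angle(x,y).\tag{12}$$

**Lemma 2.** *Let $x,e$ be unit vectors at angle $\vartheta<\pi$, let $s=\sin(\vartheta/2)$, and let $b>0$. Then*
$$\tan\tfrac12\angle(x+be,e)=\frac{\tan(\vartheta/2)}{\varrho(s,b)},$$
*and $\varrho$ is nondecreasing in $b$. For $\beta>0$ we have $\kappa_c(\beta)\le1/(1-e^{-2\beta})$, with equality if $\beta(e^{2\beta}-1)\ge1$.*

*Proof.* Let $y=x+be$, so that $|y|^2=(1-b)^2+4b(1-s^2)$. The half-angle formula gives $\tan\frac12\angle(y,e)=\sin\vartheta/(\cos\vartheta+b+|y|)$. Moreover
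$$\frac{\cos\vartheta+b+|y|}{1+\cos\vartheta}=1+\frac{|y|-(1-b)}{2(1-s^2)}=\varrho(s,b).$$
This proves the identity. Monotonicity holds because $b+|x+be|$ is nondecreasing in $b$. Letting $s\to1$ gives the upper bound on $\kappa_c$.

The number $\phi=1/(\varrho-1)$ is the positive root of $b\phi^2-(1-b)\phi-(1-s^2)$. With $b=e^{-2\beta s}$, the inequality $\varrho\ge1/(1-e^{-2\beta})$ means $\phi\le e^{2\beta}-1$, which is equivalent to
$$e^{2\beta s}(e^{2\beta}-s^2)\le e^{2\beta}(e^{2\beta}-1).$$
The left side is log-concave on $[0,1]$ and equals the right side at $s=1$. Its logarithmic derivative there is $2\beta-2/(e^{2\beta}-1)$. When this is nonnegative, the inequality holds for all $s$. ∎

The next lemma completes a low-rank equilibrium to one of full rank.

**Lemma 3.** *Let $X_0\in\mathbb R^{N\times r}$ have rank $r$ and be an equilibrium for $B=\beta I$ and an invertible value matrix $W_0$. Write $X_0=M_0X_0W_0$ with $M_0=D_0A_0$. Suppose that $M_0$ has real eigenvalues, and that these eigenvalues and the singular values of $W_0^{-1}$ lie in $[a,b]\subset(0,\infty)$.*

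*Then for every $\kappa>b/a$ there is an equilibrium $X\in\mathbb R^{N\times N}$ of rank $N$ with $B=\beta I$ and $\operatorname{cond}(W)\le\kappa$. Its Gram matrix can be taken arbitrarily close to $X_0X_0^\top$.*

*Proof.* Complete $X_0$ to an invertible matrix $Y=[X_0\ \ X_1]$. Since $M_0X_0=X_0W_0^{-1}$,
$$Y^{-1}M_0Y=\begin{pmatrix}W_0^{-1}&*\\0&C\end{pmatrix}.$$
The eigenvalues of $C$ lie in $[a,b]$. We can choose $X_1$ so that $C$ is triangular, and then rescale its columns so that $C$ is as close to diagonal as we wish. Thus we may assume $\operatorname{cond}(W_0^{-1}\oplus C)<\kappa$.

Let $J_\delta=I_r\oplus\delta I_{N-r}$ and $X=RYJ_\delta$, where the positive diagonal matrix $R$ normalizes the rows. As $\delta\to0$,
$$R=I+O(\delta^2),\qquad XX^\top=X_0X_0^\top+O(\delta^2).$$
The attention matrix $A$ of $X$ is a smooth function of $XX^\top$, so $M:=D_0A=M_0+O(\delta^2)$. Hence
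$$X^{-1}MX=J_\delta^{-1}\big(Y^{-1}M_0Y+O(\delta^2)\big)J_\delta=W_0^{-1}\oplus C+O(\delta).$$
For small $\delta>0$, the matrix $W=(X^{-1}MX)^{-1}$ has condition number below $\kappa$ and satisfies $D_0AXW=X$. The rows of $X$ have unit length, so $D_0$ is exactly the LayerNorm scaling, and $X$ is an equilibrium. ∎

### C.2 Part 1: Collapse

Write $e_t=x_1^{(t)}$. We show by induction on $i$ that $x_i^{(t)}-e_t\to0$. Assume this for all tokens before $i$, and put
$$\vartheta_t=\angle(x_i^{(t)},e_t),\qquad y_t=\frac{(A^{(t)}X^{(t)})_{i,:}}{A_{ii}^{(t)}},\qquad b_t=\sum_{j\ne i}\frac{A_{ij}^{(t)}}{A_{ii}^{(t)}}.$$
For $j\in\mathcal N_i$, A2 gives $e^{-\beta|x_j^{(t)}-x_i^{(t)}|}\le A_{ij}^{(t)}/A_{ii}^{(t)}\le e^{2\beta}$. Token $i$ has at least one earlier neighbor, so
$$y_t=x_i^{(t)}+b_te_t+o(1),\qquad e^{-2\beta}\le b_t\le Ne^{2\beta},\qquad b_t\ge e^{-2\beta\sin(\vartheta_t/2)}-o(1).$$

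Fix $\bar\vartheta\in(0,\pi)$. While $\vartheta_t\le\bar\vartheta$, the vector $x_i^{(t)}+b_te_t$ is bounded and stays a fixed distance from the ray $\{-ce_t:c\ge0\}$. The errors above then change the half-angle tangent by only $o(1)$. By Lemma 2 and (12),
$$\tan(\vartheta_{t+1}/2)\le\frac\kappa{\kappa_c(\beta)}\tan(\vartheta_t/2)+o(1)\qquad\text{whenever }\vartheta_t\le\bar\vartheta .$$
If $\vartheta_t\le\bar\vartheta$ infinitely often, this inequality eventually traps $\vartheta_t$ below $\bar\vartheta$ and forces $\vartheta_t\to0$. Since $\bar\vartheta$ was arbitrary, the only other possibility is $\vartheta_t\to\pi$.

Suppose $\vartheta_t\to\pi$. Then $y_t=(b_t-1)e_t+o(1)$, and (12) shows that $\angle(y_t,e_t)\to\pi$. So $b_t\le1+o(1)$, and therefore $|y_t|\le1-e^{-2\beta}+o(1)$. We have $\kappa(1-e^{-2\beta})<1$, by Lemma 2 if $\beta>0$ and trivially if $\beta=0$. Hence $\prod_{r<t}(\kappa|y_r|)\to0$.

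On the other hand, $M_{ii}^{(r)}=1/|y_rW^{(r)}|$, so Lemma 1 gives
$$\prod_{r<t}\frac1{|y_r|\,\|W^{(r)}\|}\le\prod_{r<t}M_{ii}^{(r)}\le h_i^{(t)}\le\frac1\gamma\prod_{r<t}\|(W^{(r)})^{-1}\|.$$
Thus $\prod_{r<t}(\kappa|y_r|)\ge\gamma$ for every $t$, a contradiction. ∎

### C.3 Part 2: The price of rank two

Part 1 gives the lower bound. For the upper bound, fix $0<s<1$ and take unit vectors $x_1,x_2\in\mathbb R^2$ with $|x_2-x_1|=2s$. Let the remaining input tokens equal $x_1$, and set
$$B=\frac{\beta}{2s}\,x_2^\top(x_2-x_1).$$
Then $\|B\|=\beta$, and attention sends token $2$ to a positive multiple of $y=x_2+e^{-2\beta s}x_1$.

Stretch the direction perpendicular to the angle bisector of $x_1$ and $y$ by the factor $\varrho(s,e^{-2\beta s})$. By Lemma 2 this restores the original angle, and a rotation then returns the two directions to $x_1$ and $x_2$. The resulting value matrix has condition number $\varrho(s,e^{-2\beta s})$. The first two tokens stay fixed, so $\sigma_2(X^{(t)})$ is bounded below. Taking the infimum over $s$ finishes the proof. ∎

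### C.4 Part 3 and Corollary 1: Full rank

Let $f_1,\dots,f_{w/2}$ be orthonormal. Let $X_0$ consist of the first $N$ terms of the $w$-periodic sequence
$$f_1,\,-f_1,\,f_2,\,-f_2,\,\dots,\,f_{w/2},\,-f_{w/2},\,f_1,\,\dots,$$
written in coordinates on their span. Take $B=\beta I$ and $W_0=I$.

Token $i$ sees itself, some complete antipodal pairs orthogonal to it, and at most one copy of $-x_i$. The orthogonal pairs cancel, so
$$\sum_{j\in\mathcal N_i}e^{\beta\langle x_i,x_j\rangle}x_j\in\big\{e^\beta x_i,\ (e^\beta-e^{-\beta})x_i\big\}.$$
Hence $X_0$ is an equilibrium. Its matrix $M_0$ is triangular, with diagonal entries in $\{1,\,1/(1-e^{-2\beta})\}$.

Lemma 3 now gives the required equilibrium of rank $N$, which satisfies A4 because its rows are independent. For $w\ge N$ we have $\|X_0\|^2=2$ and $\operatorname{SRank}(X_0)=N/2$, and the stable rank is continuous in the Gram matrix. This proves part 3. Corollary 1 follows from parts 1 and 3 and Lemma 2. ∎

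### C.5 Part 4: Uniform attention

With $B=0$, write $p_i=x_1+\dots+x_i$. A configuration is an equilibrium if there are $\lambda_i>0$ with
$$x_i=p_iW_0/\lambda_i,\qquad|x_i|=1.\tag{13}$$
The matrix $M_0$ is then triangular with diagonal entries $1/\lambda_i$.

Take unit vectors $e,f\in\mathbb R^2$ with $\langle e,f\rangle=47/140$, and define $W_0$ by $eW_0=21e$ and $fW_0=f$. Set
$$p_1=e,\quad\lambda_1=21,\qquad p_2=\tfrac12f-\tfrac1{20}e,\quad\lambda_2=1.$$
Then $x_2=\frac12f-\frac{21}{20}e$ is a unit vector, and (13) holds for $i=1,2$.

For $i\ge2$ write $p_i=\alpha_if+c_ie$. For $i\ge3$, the first equation in (13) reads
$$\alpha_i=-\frac{\lambda_i}{1-\lambda_i}\,\alpha_{i-1},\qquad c_i=-\frac{\lambda_i}{21-\lambda_i}\,c_{i-1}.$$
Suppose $|p_{i-1}|<1$ and $\alpha_{i-1}\ne0$. As $\lambda_i$ runs over $(0,1)$, the length $|p_i-p_{i-1}|$ varies continuously from $|p_{i-1}|$ to infinity. Choose $\lambda_i$ to make it equal to $1$.

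Then $|c_i|\le|c_{i-1}|/20$. Since $\alpha_i$ and $\alpha_{i-1}$ have opposite signs, the triangle inequality gives
$$\big||\alpha_i|+|\alpha_{i-1}|-1\big|\le|c_i|+|c_{i-1}|.$$
Summing these errors,
$$\Big||\alpha_i|-\tfrac12\Big|\le\sum_{j=3}^i\big(|c_j|+|c_{j-1}|\big)\le\tfrac1{20}+\tfrac2{380}<0.06 .$$
So $|p_i|<1$ and $\alpha_i\ne0$, and the construction continues. Moreover $\lambda_i=|\alpha_i|/(|\alpha_i|+|\alpha_{i-1}|)\ge0.44$.

The matrix with rows $e,f$ has condition number $\sqrt{187/93}<1.42$. The singular values of $W_0^{-1}$ therefore lie in $[1/(21\cdot1.42),\,1.42]$. Lemma 3 applies with $a=1/(21\cdot1.42)$ and $b=1/0.44$, for which $b/a<68$. ∎

## D Proof of Proposition 1

On the edges of the mask, $e^{-2\beta}/\Delta\le A_{ij}^{(t)}\le e^{2\beta}/\Delta$. Let $H_t=\frac1N\sum_i\log h_i^{(t)}$. By AM–GM and regularity,
$$\frac1N\sum_i\log(A^{(t)}h^{(t)})_i\ge H_t-2\beta .$$

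Let $r_i$ be the length of row $i$ of $A^{(t)}X^{(t)}$. Then $D_{ii}^{(t)}\ge1/(r_i\|W^{(t)}\|)$, and
$$\frac1N\sum_ir_i^2\le\frac{\|A^{(t)}\|_F^2\,\|X^{(t)}\|^2}N\le\frac{e^{2\beta}N}{\Delta\operatorname{SRank}(X^{(t)})}.$$
By concavity of the logarithm,
$$H_{t+1}\ge H_t-3\beta-\log\|W^{(t)}\|+\tfrac12\log\big(\Delta\operatorname{SRank}(X^{(t)})/N\big).$$
Sum over the first $t$ layers, using $H_0=0$ and Lemma 1. The geometric mean of the first $t$ stable ranks is then at most $\gamma^{-2/t}e^{6\beta}\kappa^2N/\Delta$, which proves the upper bound.

For the cyclic window, let $m=\lfloor N/(2\Delta)\rfloor$ and
$$x_i=\frac1{\sqrt{2m+1}}\Big(1,\ \big(\sqrt2\cos\tfrac{2\pi li}N,\ \sqrt2\sin\tfrac{2\pi li}N\big)_{l=1}^m\Big).$$
These are unit vectors with positive first coordinate, so A4 holds. The columns of $X$ are orthogonal and have equal length, so $\operatorname{SRank}(X)=2m+1>N/\Delta-1$.

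The columns are also eigenvectors of the uniform attention matrix, with eigenvalues $1$ and
$$\frac{\sin(\pi l\Delta/N)}{\Delta\sin(\pi l/N)}\in\Big[\frac2\pi,1\Big],\qquad1\le l\le m.$$
Let $W$ be the diagonal matrix of their reciprocals. Then $AXW=X$ and $\operatorname{cond}(W)\le\pi/2$. ∎
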